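# A Short Proof that Reasoning with Cardinality Restrictions in $\mathcal{ALCQI}$ is NExpTime-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of Tobies's theorem that consistency of cardinality restrictions in the Description Logic $\mathcal{ALCQI}$ is NExpTime-complete. The proof covers both unary and binary coding of numbers. As in the original theorem, models may be infinite. For the upper bound, we rebuild a model from the numbers of elements of each local kind and compress these numbers by two pigeonhole arguments. No result on two-variable logic or integer programming is invoked. For the lower bound, we replace the usual torus by a Boolean cube, whose correctness follows because permutations preserve cardinality. The same constructions show that concept satisfiability for $\mathcal{ALCQI}$ with nominals is NExpTime-complete and that, under unary coding, consistency of cardinality restrictions in $\mathcal{ALCQ}$ is in ExpTime.

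## 1. Introduction

Description Logics (DLs) describe classes of objects, called concepts, in terms of binary relations, called roles. In $\mathcal{ALCQI}$, one may count the neighbours of an object along a role or its inverse. For instance,

$$\texttt{Server}\sqcap(\geqslant 2\ \texttt{linkedTo}\ \texttt{Router})\sqcap(\leqslant 1\ \texttt{maintains}^{-1}\ \texttt{Admin})$$

describes the servers that are linked to two or more routers and maintained by at most one administrator. A *cardinality restriction* (Baader et al., 1996) counts over the entire domain. Thus $(\leqslant 3\ \texttt{Router})$ allows three routers in total.

Tobies (2000) proved that consistency of a finite set of such restrictions is NExpTime-complete for $\mathcal{ALCQI}$ under unary coding of numbers. The upper bound for binary coding follows from later work of Pratt-Hartmann (2005). We give simpler proofs of both bounds, and from them recover the results in Figure 1.

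| | $\mathcal{ALCQ}$ | $\mathcal{ALCQO}$ | $\mathcal{ALCQI}$ | $\mathcal{ALCQIO}$ |
|---|---|---|---|---|
| Concept satisfiability | – | – | – | NExpTime |
| General axioms, unary | ExpTime | ExpTime | – | NExpTime |
| Cardinality restr., unary | ExpTime | ExpTime | **NExpTime** | NExpTime |
| Cardinality restr., binary | NExpTime | NExpTime | **NExpTime** | NExpTime |

Figure 1: Completeness results reproved here, with the main theorem in bold. The letter $\mathcal O$ indicates nominals. The ExpTime lower bounds are quoted, and dashes mark cases we do not treat.

Section 2 fixes notation, and Section 3 proves the upper bound. Tobies obtains this bound from the complexity of $C^2$, two-variable logic with counting (Grädel et al., 1997; Pacholski et al., 1997), and most of the work in a complete proof lies behind that citation. Pratt-Hartmann's (2005) treatment of $C^2$ uses a normal form, 2-types, two refinements of the model, a sequence of model transformations, and integer programming. The simplest version we know (Pratt-Hartmann, 2010) shortens it by means of a theorem of Eisenbrand and Shmonin (2006). Integer programming also underlies a direct treatment of DLs with nominals (Lukumbuzya et al., 2024). Related counting methods apply to finite models (Lutz et al., 2005; Benedikt et al., 2026).

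We keep the counting of star types and the colouring argument from Pratt-Hartmann (2005). Two observations make the other machinery unnecessary.

- An edge that only one of its endpoints needs can be redirected to any element of the same type as the other endpoint. The remaining edges form matchings. Hence the only global conditions are that certain sets have equal size, or a size above or below a constant.
- All such conditions survive if we find a gap in the list of sizes and make every size above the gap infinite.

Section 4 proves the lower bound. Tobies implements two binary counters by concepts and shows, by separate inductions for injectivity and surjectivity, that they define a torus. We keep his use of one singleton together with inverse functional roles, but let each role flip a single bit. The models are then exactly the solutions of a dependency quantified Boolean formula. We also derive the hardness of these formulae from the bounded domino problem. The textbook hardness of that problem is therefore the only complexity result on which the main theorem depends.

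Section 5 treats nominals and the logic without inverse roles.

## 2. The Logic $\mathcal{ALCQI}$

**Definition 2.1** A *role* is a role name $R$ or its inverse $R^{-1}$, and we put $(R^{-1})^{-1}=R$. *Concepts* are generated by

$$C ::= A\mid \neg C\mid C\sqcap C\mid(\geqslant n\ S\ C),$$

where $A$ is a concept name, $S$ a role, and $n\in\mathbb N$. A *$T_C$Box* is a finite set of *cardinality restrictions* $(\bowtie n\ C)$ with ${\bowtie}\in\{\leqslant,\geqslant\}$.

An *interpretation* $\mathcal I$ has a non-empty domain $\Delta^{\mathcal I}$ and assigns subsets to concept names and binary relations to role names. Inverse roles denote converse relations. We call $b$ an *$S$-neighbour* of $a$ if $(a,b)\in S^{\mathcal I}$. The symbols $\neg$ and $\sqcap$ denote complement and intersection, and $(\geqslant n\ S\ C)$ holds at the elements with at least $n$ $S$-neighbours in $C^{\mathcal I}$.

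The interpretation is a *model* of a $T_C$Box $T$ if $\sharp C^{\mathcal I}\bowtie n$ for all $(\bowtie n\ C)\in T$, where $\sharp$ denotes cardinality. If $T$ has a model, it is *consistent*. Forbidding inverse roles gives the logic $\mathcal{ALCQ}$.

We use $\top,\sqcup,\to,\leftrightarrow$, $\exists S.C$, $\forall S.C$, $(\leqslant n\ S\ C)$ and $(=n\ S\ C)$ as the usual abbreviations. The restriction $(\forall\ C)$ stands for $(\leqslant 0\ \neg C)$ and says that $C$ holds everywhere. A number $n$ has size $n$ under *unary* coding and logarithmic size under *binary* coding. It therefore suffices to prove the upper bound for binary coding and the lower bound for unary coding.

## 3. Consistency of $\mathcal{ALCQI}$-$T_C$Boxes is in NExpTime

Fix a $T_C$Box $T$. As domains are non-empty, we may assume that it contains $(\geqslant 1\ \top)$. Let $sub(T)$ be its set of subconcepts. Let $N$ be the sum of the numbers $n$ over all $(\bowtie n\ C)\in T$ and all $(\geqslant n\ S\ C)\in sub(T)$. In this section, $S$ ranges over the role names in $T$ and their inverses.

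### 3.1 Describing a Model by a Census

Each element will select at most $N$ neighbours as witnesses. Its *star* records how many witnesses of each label it selects (the function $w$), and how many of them select it in return (the function $p$).

**Definition 3.1** A *label* $s$ consists of a *colour* in $\{1,\dots,N^2\}$ and a subset of $sub(T)$, membership in which we write as $C\in s$. For concepts in $sub(T)$, we require that $\neg C\in s$ iff $C\notin s$, and that $C\sqcap D\in s$ iff $C,D\in s$.

A *star* is a triple $(s,w,p)$, where $s$ is a label and $w,p$ assign to each role $S$ and label $t$ integers with $p(S,t)\in\{0,1\}$ and $p(S,t)\le w(S,t)\le N$. It must satisfy:

- **(S1)** A concept $(\geqslant n\ S\ C)\in sub(T)$ belongs to $s$ iff $\sum_{t\ni C}w(S,t)\ge n$.
- **(S2)** If $w(S,t)>p(S,t)$, then $t$ contains every $(\geqslant n\ S^{-1}\ C)\in sub(T)$ with $C\in s$.

Let $[C]$ be the set of stars whose label contains $C$, let $[t]$ be the set of stars with label $t$, and let $[s,S,t]$ be the set of stars with label $s$ and $p(S,t)=1$.

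A *census* $\mu$ gives each of the finitely many stars a weight in $\mathbb N\cup\{\omega\}$, where $\omega$ means "infinitely many". The weight of a set is the sum of the weights of its members. We require:

- **(C1)** $\mu[C]\bowtie n$ for every $(\bowtie n\ C)\in T$.
- **(C2)** $\mu[s,S,t]=\mu[t,S^{-1},s]$ for all $s,S,t$.
- **(C3)** $\mu[t]\ge w(S,t)$ for every star $(s,w,p)$ of positive weight and all $S,t$.

**Lemma 3.2** *If $T$ is consistent, then it has a census.*

**Proof.** Let $\mathcal I$ be a model. For each $(\geqslant n\ S\ C)\in sub(T)$, every element $a$ selects $n$ of its $S$-neighbours in $C^{\mathcal I}$, or all of them if there are fewer than $n$. Let $W(a,S)$ be the set of elements that $a$ selects for the role $S$. Then $\sum_S\sharp W(a,S)\le N$.

Call $b$ an *$S$-partner* of $a$ if $b\in W(a,S)$ and $a\in W(b,S^{-1})$. Over all roles, an element has at most $N$ partners, so it shares a partner with at most $N(N-1)$ other elements. Colouring greedily along a well-ordering of the domain, we can thus use $N^2$ colours so that distinct partners of any one element have distinct colours.

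Label each element with its colour and the concepts of $sub(T)$ that it satisfies. For an element $a$ with label $s$, let $w(S,t)$ count the members of $W(a,S)$ with label $t$. Let $p(S,t)$ count the $S$-partners among them, which is at most 1 by the colouring.

The triple $(s,w,p)$ is a star. Condition (S1) holds because $W(a,S)$ contains at least $n$ elements of $C^{\mathcal I}$ exactly when $a$ satisfies $(\geqslant n\ S\ C)$. For (S2), take $b\in W(a,S)$ with label $t$ and $a\notin W(b,S^{-1})$, and let $(\geqslant n\ S^{-1}\ C)\in sub(T)$ with $C\in s$. Then $a$ is an $S^{-1}$-neighbour of $b$ in $C^{\mathcal I}$ that $b$ did not select. So $b$ has at least $n$ such neighbours.

Give each star the number of elements that have it as its weight, or $\omega$ if there are infinitely many. Conditions (C1) and (C3) are immediate. The $S$-partner relation restricts to a bijection between the elements with star in $[s,S,t]$ and those with star in $[t,S^{-1},s]$, which gives (C2). ∎

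**Lemma 3.3** *If $T$ has a census, then it is consistent.*

**Proof.** The domain consists of $\mu(\sigma)$ copies of each star $\sigma$, countably many if the weight is $\omega$. It is non-empty by (C1). Write $(s_a,w_a,p_a)$ for the star of $a$, and put $a\in A^{\mathcal I}$ iff $A\in s_a$. We add edges in two steps.

1. For each role name $R$ and labels $s,t$, use (C2) to choose a bijection from the copies of stars in $[s,R,t]$ to the copies of stars in $[t,R^{-1},s]$. Add its graph to $R^{\mathcal I}$. Now each $a$ has exactly $p_a(S,t)$ $S$-neighbours with label $t$, for all $S$ and $t$.
2. For all $a,S,t$, use (C3) to extend this set of neighbours to a set $W(a,S,t)$ of exactly $w_a(S,t)$ elements with label $t$. Once all these sets are chosen, make every member of $W(a,S,t)$ an $S$-neighbour of $a$.

We show by induction on $D\in sub(T)$ that $a\in D^{\mathcal I}$ iff $D\in s_a$. Concept names and Boolean cases are immediate, so let $D=(\geqslant n\ S\ C)$. By the induction hypothesis and (S1), the set $W=\bigcup_tW(a,S,t)$ contains at least $n$ elements of $C^{\mathcal I}$ iff $D\in s_a$. In particular, $D\in s_a$ implies $a\in D^{\mathcal I}$.

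Suppose that $a\in D^{\mathcal I}$ but $D\notin s_a$. Then $a$ has an $S$-neighbour $b\in C^{\mathcal I}$ outside $W$. This edge arose because $a$ was added to $W(b,S^{-1},s_a)$ in Step 2. Hence $w_b(S^{-1},s_a)>p_b(S^{-1},s_a)$. Since $C\in s_b$, condition (S2) for the star of $b$ gives $D\in s_a$, a contradiction.

By (C1), $\mathcal I$ is therefore a model of $T$. ∎

### 3.2 Compressing a Census

A census may use too many stars, and weights that are too large, to be guessed. The next lemma removes both problems. Its second half is the exchange argument of Eisenbrand and Shmonin (2006), which we give in full. Its first half separates bounded from infinite multiplicities. Such a separation is obtained through integer programming by Pratt-Hartmann (2005) and, for a different logic, through a closure operation by Michaliszyn and Witkowski (2026).

The *support* of a weight function is the set where it is non-zero.

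**Lemma 3.4** *Let $m,N\ge1$, let $P_1,\dots,P_m$ be subsets of a finite set $\Sigma$, and let $\mu:\Sigma\to\mathbb N\cup\{\omega\}$. There are an integer $\theta$ with $N\le\theta\le Nm^m$ and a function $\nu:\Sigma\to\{0,\dots,\theta\}\cup\{\omega\}$ such that, for all $i$,*

$$\nu(P_i)=\begin{cases}\mu(P_i)&\text{if }\mu(P_i)\le\theta,\\ \omega&\text{otherwise.}\end{cases}$$

*Moreover, the support of $\nu$ lies within that of $\mu$ and has at most $5m^2$ elements.*

**Proof.** One of the $m+1$ disjoint intervals $(Nm^j,Nm^{j+1}]$, $0\le j\le m$, contains none of the $m$ values $\mu(P_i)$. Let $\theta=Nm^j$ for such a $j$. Each $P_i$ is then either *small*, of weight at most $\theta$, or *large*, of weight above $m\theta$.

The union $F$ of the small sets has weight at most $m\theta$. So every large set has an element of positive weight outside $F$. Choose one for each large set and give it $\nu$-weight $\omega$. Put $\nu=0$ elsewhere outside $F$.

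On $F$, consider the $\mathbb N$-valued weight functions that are supported within the support of $\mu$ and give each small set the same weight as $\mu$ does. The restriction of $\mu$ is one of them, and all have values at most $\theta$. Let $\nu$ on $F$ be one whose support $Z$ has the least size $z$.

We claim that distinct sets $X,Y\subseteq Z$ cannot have $\sharp(X\cap P_i)=\sharp(Y\cap P_i)$ for all $i$. Otherwise, remove their common part to make them disjoint. Let $\delta$ be the least value of $\nu$ on $X\cup Y$, attained in $X$, say. Subtracting $\delta$ on $X$ and adding $\delta$ on $Y$ preserves the weight of every small set and shrinks the support, which is impossible.

Hence $2^z\le(z+1)^m$. Since $z+1\le(1+\sqrt z)^2\le4^{\sqrt z}$, we get $z\le4m^2$. At most $m$ elements of the support lie outside $F$. ∎

**Lemma 3.5** *Consistency of $\mathcal{ALCQI}$-$T_C$Boxes is in NExpTime under binary coding.*

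**Proof.** Apply Lemma 3.4 to a census $\mu$ and the list of all sets $[C]$, $[t]$ and $[s,S,t]$. Sets of equal weight still have equal weight. No listed set loses weight, and those of weight at most $N$ keep their weight. The support does not grow. So $\nu$ is again a census.

The number $N$, the number of labels, and hence the length $m$ of the list are at most exponential in the size of $T$. So is the space needed to write down one star. The census $\nu$ is given by at most $5m^2$ stars, each with weight $\omega$ or a weight of $O(\log N+m\log m)$ bits. We can therefore guess it and check Definition 3.1 in exponential time. By Lemmas 3.2 and 3.3, some guess succeeds iff $T$ is consistent. ∎

## 4. Consistency of $\mathcal{ALCQI}$-$T_C$Boxes is NExpTime-complete

### 4.1 Boolean Formulae with Dependencies

For $x\in\{0,1\}^n$, let $x^{(i)}$ be the result of flipping the $i$th bit.

**Definition 4.1** A *dependency quantified Boolean formula* (DQBF) $\Phi$ consists of a formula $\varphi(X_1,\dots,X_n,Y_1,\dots,Y_k)$ over $\neg,\wedge,\vee$ and sets $D_1,\dots,D_k\subseteq\{1,\dots,n\}$. A *solution* is a tuple of functions $f_1,\dots,f_k:\{0,1\}^n\to\{0,1\}$ such that, for all $x$,

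- $f_j(x)=f_j(x^{(i)})$ whenever $i\notin D_j$, that is, $f_j$ depends only on the bits in $D_j$;
- $\varphi(x,f_1(x),\dots,f_k(x))$ is true.

The following fact goes back to Peterson and Reif (1979). We include a proof, using the two-copy encoding found in (Chen et al., 2022), to show that changing the source problem conceals no work.

**Lemma 4.2** *Deciding whether a DQBF has a solution is NExpTime-hard.*

**Proof.** We start from the bounded domino problem (Börger et al., 1997, Section 6.1). There are a finite set $K$ of tiles and relations $H,V\subseteq K^2$ for which the following is NExpTime-hard. Given $c_0,\dots,c_{r-1}\in K$, decide whether some $\tau:(\mathbb Z/2^{r+1}\mathbb Z)^2\to K$ satisfies $(\tau(u),\tau(u+(1,0)))\in H$ and $(\tau(u),\tau(u+(0,1)))\in V$ for all $u$, and $\tau(i,0)=c_i$ for $i<r$.

Let the $X$-variables code two cells $u,v$ in binary. Let the $Y$-variables code a tile $d$ depending only on $u$ and a tile $e$ depending only on $v$. The formula $\varphi$ says that $d,e$ are codes of tiles and that

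$$\begin{aligned}
v=u&\to d=e, & v=u+(1,0)&\to(d,e)\in H,\\
u=(i,0)&\to d=c_i\quad(i<r),\qquad & v=u+(0,1)&\to(d,e)\in V.
\end{aligned}$$

It has polynomial size, because adding 1 flips a bit iff all lower bits are 1. The implication for $v=u$ says that $d$ and $e$ are given by the same function $\tau$. The others say that $\tau$ is a tiling as required. ∎

### 4.2 Reducing DQBF to $T_C$Box Consistency

We read the variables of $\Phi$ as concept names and $\varphi$ as a concept. Put $C_0=\neg X_1\sqcap\dots\sqcap\neg X_n$. Figure 2 defines the $T_C$Box $T_\Phi$, with one role name $R_i$ for each $i\in\{1,\dots,n\}$.

$$\begin{array}{lll}
(1)&(\geqslant1\ C_0),\quad(\leqslant1\ C_0)\\
(2)&(\forall\ (=1\ R_i\ \top)\sqcap(=1\ R_i^{-1}\ \top))\\
(3)&(\forall\ X_i\leftrightarrow\exists R_i.\neg X_i),\quad(\forall\ X_j\leftrightarrow\exists R_i.X_j)&\text{for }j\ne i\\
(4)&(\forall\ Y_j\leftrightarrow\exists R_i.Y_j)&\text{for }i\notin D_j\\
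(5)&(\forall\ \varphi)
\end{array}$$

Figure 2: A $T_C$Box whose models are the solutions of $\Phi$

**Lemma 4.3** *$T_\Phi$ is consistent iff $\Phi$ has a solution.*

**Proof.** Given a solution, take the domain $\{0,1\}^n$. Interpret $X_i$ by the $i$th bit, $Y_j$ by $f_j$, and $R_i$ by the map $x\mapsto x^{(i)}$. This is a model.

Conversely, take a model, and let $\Delta_x$ be the set of elements at which $X_1,\dots,X_n$ have the truth values $x$. By (2), $R_i$ is a permutation of the domain, and by (3) it exchanges $\Delta_x$ and $\Delta_{x^{(i)}}$. So all the sets $\Delta_x$ have the same cardinality, which is 1 by (1). Let $f_j(x)$ be the truth value of $Y_j$ at the element of $\Delta_x$. Then (4) and (5) are the two conditions of Definition 4.1. ∎

The $T_C$Box $T_\Phi$ is computable in polynomial time, and its numbers are bounded by a constant. Lemmas 3.5, 4.2 and 4.3 thus give the main theorem.

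**Theorem 4.4** *Consistency of $\mathcal{ALCQI}$-$T_C$Boxes is NExpTime-complete under both unary and binary coding of numbers.*

As Tobies observed for the torus, one large number can take the place of the inverse roles.

**Corollary 4.5** *Under binary coding, consistency of $\mathcal{ALCQ}$-$T_C$Boxes is NExpTime-complete.*

**Proof.** Delete the second conjunct in (2) and add $(\leqslant2^n\ \top)$. Each $R_i$ is still a function mapping $\Delta_x$ into $\Delta_{x^{(i)}}$, so all $2^n$ sets $\Delta_x$ are non-empty by (1). They are therefore singletons, and the rest of the proof of Lemma 4.3 is unchanged. Lemma 3.5 gives the upper bound. ∎

## 5. Reasoning with Nominals

**Definition 5.1** The logics $\mathcal{ALCQO}$ and $\mathcal{ALCQIO}$ extend $\mathcal{ALCQ}$ and $\mathcal{ALCQI}$ by *nominals*, atomic concepts that must denote singletons. Different nominals may denote the same singleton. A *$T_I$Box* is a finite set of *general axioms* $C\sqsubseteq D$, each requiring $C^{\mathcal I}\subseteq D^{\mathcal I}$. A concept is *satisfiable* if it is non-empty in some interpretation.

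A nominal can be replaced by a fresh concept name $A$ with the restrictions $(\geqslant1\ A)$ and $(\leqslant1\ A)$. The axiom $C\sqsubseteq D$ is expressed by $(\forall\ C\to D)$, and satisfiability of $C$ by $(\geqslant1\ C)$. So all the problems below reduce to consistency of $T_C$Boxes without nominals, and the reduction introduces no inverse roles.

### 5.1 $\mathcal{ALCQIO}$

**Corollary 5.2** *For $\mathcal{ALCQIO}$, concept satisfiability and consistency of $T_I$Boxes and of $T_C$Boxes are NExpTime-complete under either coding. One nominal suffices for hardness.*

**Proof.** Lemma 3.5 gives the upper bounds. For hardness we use, as Tobies does, a spy point (Blackburn & Seligman, 1995). Let $G$ be the conjunction of all concepts $C$ for which $(\forall\ C)$ occurs in (2)–(5). With a nominal $o$ and a fresh role name $U$, put

$$C_\Phi=o\sqcap C_0\sqcap\exists U.o\sqcap\forall U.\Big(G\sqcap(C_0\to o)\sqcap\bigsqcap_{S}\forall S.\exists U^{-1}.o\Big),$$

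where $S$ ranges over the $R_i$ and their inverses.

A model of $T_\Phi$ satisfies $C_\Phi$ at the unique instance of $C_0$, once we name that element $o$ and join it by $U$ to every element. Conversely, suppose that $C_\Phi$ is satisfied. The set of $U$-neighbours of $o$ contains $o$ and is closed under taking $R_i$- and $R_i^{-1}$-neighbours. Restricting to this set therefore preserves the truth values of $G$ and $C_0$, and yields a model of $T_\Phi$.

Finally, $C_\Phi$ is satisfiable iff $\{o\sqsubseteq C_\Phi\}$ is consistent, and hardness for $T_C$Boxes follows from Theorem 4.4. ∎

### 5.2 $\mathcal{ALCQ}$ and $\mathcal{ALCQO}$

Tobies derives the next result from De Giacomo's (1995) reduction to propositional dynamic logic. With censuses, type elimination in the style of Pratt (1979) suffices.

**Corollary 5.3** *Under unary coding, consistency of $T_C$Boxes and of $T_I$Boxes is ExpTime-complete for $\mathcal{ALCQ}$ and $\mathcal{ALCQO}$.*

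**Proof.** Consistency of general axioms is ExpTime-hard already for the sublogic $\mathcal{ALC}$ (Schild, 1991).

For the upper bound, let $T$ be an $\mathcal{ALCQ}$-$T_C$Box. In the proof of Lemma 3.2, nothing is selected along inverse roles, so there are no partners. Hence a consistent $T$ has a census $\mu$ supported on *plain* stars, those with $p=0$ and $\sum_{S,t}w(S,t)\le N$. A plain star is given by a label and at most $N$ pairs $(S,t)$. Since $N$ is now polynomial, the plain stars can be listed in exponential time.

Call a plain star *limited* if it lies in $[C]$ for some $(\leqslant n\ C)\in T$, and *free* otherwise. By (C1), the limited stars have total weight at most $N$. Try each of the exponentially many ways of assigning them weights with total at most $N$. Give every free star weight $\omega$ and every non-plain star weight 0. As long as some free star of positive weight violates (C3), reset its weight to 0. Accept if the result is a census.

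This takes exponential time and is sound by Lemma 3.3. For completeness, consider the trial that agrees with $\mu$ on the limited stars. While the current weights dominate $\mu$, no star in the support of $\mu$ violates (C3), so they dominate $\mu$ throughout. The final weights therefore satisfy (C3) and the at-least restrictions. The at-most restrictions involve only limited stars, and both sides of (C2) are 0. ∎

## 6. Conclusion

We have reproved the NExpTime-completeness of $\mathcal{ALCQI}$ with cardinality restrictions, for both codings of numbers, assuming only the hardness of the bounded domino problem. A two-step model construction and one lemma on weighted sets replace the theory of $C^2$. A cube of permutations replaces the counters and inductions that define the torus.

The model construction is short because $\mathcal{ALCQI}$ has no constructor that combines roles. Edges for different roles cannot conflict, and adding an edge twice does no harm. This fails in $C^2$, whose complexity we have not reproved. Also, Lemma 3.4 may replace finite weights by infinite ones, so the procedure does not decide consistency over finite models.

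## References

Baader, F., Buchheit, M., & Hollunder, B. (1996). Cardinality restrictions on concepts. *Artificial Intelligence, 88*.

Benedikt, M., Lu, C.-H., & Tan, T. (2026). Analysis of logics with arithmetic. In *Proc. CSL 2026*, LIPIcs 363, Article 27.

Blackburn, P., & Seligman, J. (1995). Hybrid languages. *Journal of Logic, Language and Information, 4*.

Börger, E., Grädel, E., & Gurevich, Y. (1997). *The Classical Decision Problem*. Springer.

Chen, F.-H., Huang, S.-C., Lu, Y.-C., & Tan, T. (2022). Reducing NEXP-complete problems to DQBF. In *Proc. FMCAD 2022*. arXiv:2208.06014.

De Giacomo, G. (1995). *Decidability of Class-Based Knowledge Representation Formalisms*. Ph.D. thesis, Università di Roma "La Sapienza".

Eisenbrand, F., & Shmonin, G. (2006). Carathéodory bounds for integer cones. *Operations Research Letters, 34*.

Grädel, E., Otto, M., & Rosen, E. (1997). Two-variable logic with counting is decidable. In *Proc. LICS 1997*, 306–317.

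Lukumbuzya, S., Ortiz, M., & Šimkus, M. (2024). Datalog rewritability and data complexity of $\mathcal{ALCHOIQ}$ with closed predicates. *Artificial Intelligence, 330*, 104099.

Lutz, C., Sattler, U., & Tendera, L. (2005). The complexity of finite model reasoning in description logics. *Information and Computation, 199*.

Michaliszyn, J., & Witkowski, P. (2026). Two-variable logic with arbitrarily many successor relations. arXiv:2610.09758.

Pacholski, L., Szwast, W., & Tendera, L. (1997). Complexity of two-variable logic with counting. In *Proc. LICS 1997*, 318–327.

Peterson, G., & Reif, J. (1979). Multiple-person alternation. In *Proc. FOCS 1979*.

Pratt, V. (1979). Models of program logics. In *Proc. FOCS 1979*.

Pratt-Hartmann, I. (2005). Complexity of the two-variable fragment with counting quantifiers. *Journal of Logic, Language and Information, 14*, 369–395.

Pratt-Hartmann, I. (2010). The two-variable fragment with counting revisited. In *Proc. WoLLIC 2010*.

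Schild, K. (1991). A correspondence theory for terminological logics: Preliminary report. In *Proc. IJCAI 1991*.

Tobies, S. (2000). The complexity of reasoning with cardinality restrictions and nominals in expressive description logics. *Journal of Artificial Intelligence Research, 12*, 199–217. arXiv:1106.0239.
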